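\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\mL}{\mathcal L}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{A Short Proof of the Likelihood Ratio Structure of\\
Optimal Multiple Testing Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rosset, Heller, Painsky and Aharoni extended the Neyman-Pearson lemma to
exchangeable multiple testing problems. Under strong control of the family-wise
error rate (FWER) or the false discovery rate (FDR), an optimal procedure
rejects the largest likelihood ratios, and Lagrange multipliers determine how
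many. We give a short, elementary proof. The ordering follows by comparing two
finite sums term by term. The multipliers and a non-randomized optimal procedure
come from minimizing a function of finitely many variables. No functional
analysis is used, and existence needs no non-redundancy assumption. Small
examples show which qualifications the original statements require.
\end{abstract}

\section{Introduction}\label{sec:intro}

A testing procedure should control its errors while giving up as little power as
possible. For one simple hypothesis, the Neyman-Pearson (NP) lemma says how:
reject when the likelihood ratio (LR) is large. With $K$ hypotheses one must
decide both which to reject and how many. Strong control of FWER or FDR then
imposes a constraint for each configuration of true and false nulls.

\citet{RHPA}, henceforth RHPA, treat the search for an optimal multiple testing
(OMT) procedure as an infinite binary program. Their main result answers both
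questions for exchangeable problems. An optimal procedure rejects the largest
LRs (their Theorem 2.1), and the number of rejections maximizes a Lagrangian
with $K$ multipliers (their Propositions 2.1 and 2.2).\footnote{Numbering
follows the revised arXiv version. In the 2018 version the ordering result is
Lemma 2.1.} Their argument repairs a procedure one pair of hypotheses at a time,
using a rearrangement inequality between integrals. It then expands each
criterion over the ordered $p$-values and turns to the dual problem.

The proof given here rests on two observations. First, all the power and error
criteria can be written through one set function, the total likelihood of the
configurations in which every rejection is correct. This function increases term
by term when a rejected hypothesis is traded for one with a larger LR. That
proves the ordering, and the same formulas give the Lagrangian. Second, if the
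Lagrangian has no ties, the required conditions on the multipliers are just the
first-order conditions at a minimum of the dual function. Ties are removed by a
small perturbation, whose limit can be taken in finite dimensions. The only
analytic tools are bounded convergence and the Bolzano-Weierstrass theorem.

The results are stated in \S~\ref{sec:main} and proved in \S~\ref{sec:proofs}.
We read the ordering theorem as RHPA prove and use it. It concerns \emph{some}
optimal procedure, and its assertions about tied LRs and about dependence on the
LRs alone refer to their setting of sufficient, continuously distributed
$p$-values. In \S~\ref{sec:examples} we show that it is false otherwise, and
that their Proposition 2.2 has an exceptional case. In \S~\ref{sec:related} we
compare the proof with earlier ones and credit its ingredients.

\section{OMT procedures under exchangeability}\label{sec:main}

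\subsection{Problem formulation and notation}

Fix $K\ge2$ and $0<\alpha<1$, and write $[L]=\{1,\ldots,L\}$. The data are
$x=(x_1,\ldots,x_K)$, with the $x_i$ in a common Euclidean space, and
$\Lambda_i=\Lambda(x_i)$ is the LR of the $i$th testing problem. A configuration
is a set $H\subseteq[K]$ of false nulls. Under $H$ the data have Lebesgue
density $\mL_H$. A permutation $\sigma$ acts by relabeling,
$(\sigma x)_{\sigma(i)}=x_i$. We make the two assumptions of RHPA, both of which
hold for identical, independent testing problems.

\begin{ass}[Exchangeability]\label{ass:exch}
$\mL_{\sigma H}(\sigma x)=\mL_H(x)$ for all $\sigma$, $H$ and $x$.
\end{ass}

\begin{ass}[Arrangement increasing]\label{ass:ai}
If $\Lambda(x_k)\ge\Lambda((\sigma x)_k)$ for all $k\in H$, then
$\mL_H(x)\ge\mL_H(\sigma x)$.
\end{ass}

A policy $D$ measurably assigns a rejection set $D(x)\subseteq[K]$ to each $x$,
and $D_i(x)$ is the indicator of $i\in D(x)$. It is \emph{symmetric} if
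$D(\sigma x)=\sigma D(x)$. The loss from rejecting $S$ under $H$ is
\[
\phi(H,S)=\II\{S\not\subseteq H\}\ \ \text{(FWER)},\qquad
\phi(H,S)=|S\setminus H|/|S|\ \ \text{(FDR)},
\]
with $0/0=0$. Put $\Err_L(D)=\mE_{[L]}\,\phi([L],D)$. The power $\Pi$ is one of
\[
\Pi_{any}(D)=\mP_{[K]}(D\ne\emptyset),\qquad
\Pi_M(D)=\mE_{[M]}\,|D\cap[M]|/M\quad(1\le M\le K).
\]
The OMT problem is
\begin{equation}\label{opt}
\max_{D\text{ symmetric}}\ \Pi(D)\qquad
\text{s.t.}\quad \Err_L(D)\le\alpha,\quad 0\le L<K.
\end{equation}

Let $\nu$ be the permutation invariant probability measure with density
$\bar\mL=2^{-K}\sum_H\mL_H$, and let $f_H=\mL_H/\bar\mL\le2^K$. ``Almost surely''
refers to $\nu$, and so applies under every configuration. We discard the
invariant null set on which $\bar\mL=0$ or two of the $x_i$ coincide. Policies
may be taken to reject nothing there.

\subsection{The ordering by likelihood ratios}

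Rank the hypotheses by decreasing LR, breaking ties by the lexicographic order
of the $x_i$. Let $T_k(x)$ be the set of the first $k$, so that
$T_k(\sigma x)=\sigma T_k(x)$. A \emph{count} is a measurable, permutation
invariant function $r(x)\in\{0,\ldots,K\}$. It defines the symmetric policy
$T_r:x\mapsto T_{r(x)}(x)$. If $D$ is symmetric, then $|D|$ is a count.

Call the LRs \emph{regular} if $\vec\Lambda=(\Lambda_1,\ldots,\Lambda_K)$ is
sufficient and its entries have no atoms and are almost surely distinct. This
holds when the LR $p$-values are sufficient and have joint densities, as RHPA
take them to be.

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:exch} and \ref{ass:ai}, the following hold for each
of the power and error criteria above.
\begin{enumerate}
\item[(a)] For every symmetric $D$, $\Pi(T_{|D|})\ge\Pi(D)$ and
$\Err_L(T_{|D|})\le\Err_L(D)$ for all $L$.
\item[(b)] Problem \eqref{opt} has an optimal solution $D^*=T_{r^*}$. In
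particular, $\Lambda_i>\Lambda_j$ implies $D_i^*(x)\ge D_j^*(x)$.
\item[(c)] If the LRs are regular, there is an optimal solution $D^*$ which is a
function of $\vec\Lambda$ and satisfies, at every $x$,
\[
\Lambda_i\ge\Lambda_j\ \Rightarrow\ D_i^*(x)\ge D_j^*(x).
\]
\end{enumerate}
\end{thm}

Part (a) is what RHPA's proof of their Theorem 2.1 sets out to show, the
existence of an optimum being assumed there. Assumptions \ref{ass:exch} and
\ref{ass:ai} remain in force below.

\subsection{A common representation of the objectives and constraints}

For $S\subseteq[K]$ define, suppressing $x$,
\[
w_L(S)=\binom KL^{-1}\sum_{H\supseteq S,\ |H|=L}f_H .
\]
By exchangeability, a symmetric policy has the same power and error under all
configurations of a given size. Averaging over these configurations gives
\begin{equation}\label{rep}
\Pi(D)=\int p(D)\,d\nu,\qquad \Err_L(D)=\int e_L(D)\,d\nu,
\end{equation}
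where $p(\emptyset)=e_L(\emptyset)=0$ and, for $S\neq\emptyset$,
\begin{equation}\label{pe}
\begin{aligned}
\Pi_{any}:\ \ p(S)&=f_{[K]},
&\quad \text{FWER}:\ \ e_L(S)&=w_L(\emptyset)-w_L(S),\\
\Pi_M:\ \ p(S)&=\frac1M\sum_{i\in S}w_M(\{i\}),
&\quad \text{FDR}:\ \ e_L(S)&=w_L(\emptyset)-\frac1{|S|}\sum_{i\in S}w_L(\{i\}).
\end{aligned}
\end{equation}
Thus, for sets of a fixed size, larger values of $w$ improve every criterion.

\subsection{The optimal number of rejections}

The functions $p_k=p(T_k)$ and $e_{L,k}=e_L(T_k)$ are bounded and permutation
invariant. For $\mu=(\mu_0,\ldots,\mu_{K-1})$ put
\[
\ell_k^\mu=p_k-\sum_L\mu_Le_{L,k},\qquad
G(\mu)=\alpha\sum_L\mu_L+\int\max_{0\le k\le K}\ell_k^\mu\,d\nu .
\]
A vector $\mu\ge0$ and a count $r$ form a \emph{Lagrange pair} if $r(x)$
maximizes $\ell_k^\mu(x)$ over $k$ at every $x$, and
\begin{equation}\label{cs}
\Err_L(T_r)\le\alpha\ \text{ for all $L$, with equality whenever }\mu_L>0 .
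\end{equation}
The next statement is the usual weak duality argument, as in RHPA.

\begin{prop}\label{prop:weak}
Every feasible $D$ and every $\mu\ge0$ satisfy $\Pi(D)\le G(\mu)$. If $(\mu,r)$
is a Lagrange pair, then $\Pi(T_r)=G(\mu)$, so $T_r$ is optimal.
\end{prop}
{\bf Proof:} By Theorem \ref{thm:main}(a) we may take $D=T_r$ for a count $r$.
Then
\[
\Pi(T_r)\le\Pi(T_r)+\sum_L\mu_L\{\alpha-\Err_L(T_r)\}
=\alpha\sum_L\mu_L+\int\ell_r^\mu\,d\nu\le G(\mu).
\]
For a Lagrange pair both inequalities are equalities. \done

\begin{prop}\label{prop:exist}
Let $z\ge0$ be any permutation invariant statistic without atoms under $\nu$,
for example $z=\|x\|$. There is a Lagrange pair $(\mu^*,r^*)$ in which $r^*$ is
a measurable function of $z$, the $p_k$ and the $e_{L,k}$.
\end{prop}

These two propositions give Theorem \ref{thm:main}(b). It remains to recover the
particular step-down policy $D^\mu$ of RHPA. Their coefficients $R_k^\mu$ are the
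differences $\ell_k^\mu-\ell_{k-1}^\mu$ times a common positive factor. Their
policy goes down the ranking and stops at the first $k\ge0$ for which no later
value exceeds $\ell_k^\mu$. Hence $D^\mu=T_{r^\mu}$, where $r^\mu$ is the
\emph{smallest} maximizer. Non-redundancy is needed only to justify this way of
breaking ties.

\begin{ass}[Non-redundancy]\label{ass:nr}
Every non-trivial linear combination of the $f_H$ is almost surely non-zero.
\end{ass}

When the $p$-values are sufficient this follows from RHPA's Assumption 2.3,
since the $f_H$ are then the $p$-value densities divided by their average. For
the objective $\Pi_M$ with $M<K$, let $\mu^\dagger$ be the vector whose only
non-zero entry is $\mu^\dagger_M=1$ (FWER) or $\mu^\dagger_M=K/(K-M)$ (FDR).

\begin{prop}\label{prop:step}
Let $(\mu^*,r^*)$ be a Lagrange pair. Under Assumption \ref{ass:nr},
$(\mu^*,r^{\mu^*})$ is also a Lagrange pair, so that $D^{\mu^*}$ is optimal,
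except possibly when $\Pi=\Pi_M$ with $M<K$ and $\mu^*=\mu^\dagger$.
\end{prop}

\subsection{Examples: the qualifications are needed}\label{sec:examples}

The proofs do not use these examples. Unless stated otherwise, the $x_i$ are
independent, uniform on $[0,1]$ under the null, and have density $g(y)=5/4-y/2$
under the alternative. The LRs $\Lambda_i=g(x_i)\in[3/4,5/4]$ are then regular.
The densities $\mL_H=\prod_{i\in H}g(x_i)$ are linearly independent polynomials,
so Assumption \ref{ass:nr} holds too. We control FWER throughout, and take $K=2$
and $\Pi=\Pi_{any}$ in the first three examples.

\paragraph{Not every optimal policy is ordered.}
On the NP region $\{\Lambda_1\Lambda_2>c\}$ of null probability $\alpha$, reject
only the \emph{smaller} LR. Then $\Err_0=\alpha$ and
$\Err_1\le(5/4)(\alpha/2)$. This policy is feasible, and it is optimal by the NP
lemma.

\paragraph{Part (c) needs sufficiency.}
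Append a coordinate $s_i$ to each $x_i$. Independently of the rest, let
$(s_1,s_2)$ be uniform on the part of $[-1,1]^2$ where $s_1s_2>0$ if both nulls
are false, and on the remaining part otherwise. Each $s_i$ is always uniform, so
the LRs are unchanged, and Assumptions \ref{ass:exch} and \ref{ass:ai} persist.
Rejecting both nulls when $s_1s_2>0$ gives power one and no errors. A function
of the LRs with power one has $\Err_0=1$.

\paragraph{Part (c) can fail with tied LRs.}
Take $g=2\cdot\II_{[0,1/2]}$ and $\alpha=1/4$. Rejecting the smaller observation
when both lie in $[0,1/2]$ gives power one and $\Err_0=\Err_1=1/4$. A policy
with power one that treats equal LRs alike rejects both nulls almost everywhere
on $[0,1/2]^2$, so it has $\Err_1\ge1/2$.

\paragraph{The exception in Proposition \ref{prop:step} occurs.}
Take $K=3$ and $\Pi=\Pi_1$, so that $\mu^\dagger=(0,1,0)$. Where
$\Lambda_1\ge\Lambda_2\ge\Lambda_3$, the values $\ell_k^{\mu^\dagger}$ for
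$k=0,\ldots,3$ are a positive multiple of
\[
(0,\ \Lambda_1-\Lambda_2-\Lambda_3,\ -\Lambda_3,\ 0).
\]
The middle entries are negative, so rejecting none and rejecting all are tied at
the maximum, as observed by \citet{DHfed}. Thus $G(\mu^\dagger)=\alpha$, while
$D^{\mu^\dagger}$ never rejects and violates \eqref{cs}. For any other
$\mu\ge0$, the function $\ell_3^\mu$ is almost surely non-zero and has integral
$1-\sum_L\mu_L$. Since $\max(y,0)>\alpha y$ for $y\ne0$, we get
$G(\mu)>\alpha=G(\mu^\dagger)$. By Proposition \ref{prop:weak}, such a $\mu$
belongs to no Lagrange pair. Hence no $D^\mu$ satisfies \eqref{cs}, and RHPA's
Proposition 2.2 fails here. Proposition \ref{prop:exist} still supplies an
optimal policy.

\section{Related work}\label{sec:related}

\subsection{Previous work on the ordering}

RHPA pair each data point with a transposed one and apply a rearrangement
inequality to the resulting integrals, for power and for error. They then repeat
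this over all pairs of indices. For $K\ge3$ the repetition needs a further
argument, because repairing one pair can destroy the symmetry used in the next
repair. Here all exchanges take place at a fixed $x$, so there are no
intermediate policies.

Averaging over configurations and comparing actions by transpositions is a
classical device in ranking and selection \citep{BG,Leh,Eaton}, and we claim no
novelty for it. Through \eqref{pe} it reduces to the monotonicity of a single
sum. For independent data, formulas like \eqref{pe} for ordered policies appear
in \citet{DHfed} for FWER and in \citet{LT} for FDR. Lemma 3.1 of the latter is
the case $|S|=1$ of the monotonicity under independence. Both papers also state
ordering reductions for independent data, with proofs in supplements that we
have not examined.

\subsection{Previous work on existence}

Existence of multipliers in the generalized NP lemma goes back to \citet{DW}.
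RHPA minimize the dual function over the multipliers whose policies are
feasible, using only continuity, which does not by itself give \eqref{cs}.
\citet{DHspot} obtain \eqref{cs} at a dual minimizer for $\Pi_K$ and FWER, with
independent $p$-values and regularity conditions that make the dual
differentiable. Step 2 in \S~\ref{sec:proofs} is this standard first-order
argument, and its bound on the multipliers also appears in \citet{DHfed}.

Other treatments use heavier tools. \citet{DHboost} appeal to compactness and
convexity of the attainable set of powers and errors. In a related FDR problem,
\citet{LT} pass to randomized rules and show that an extreme optimal rule is
deterministic. Their Lemma 3.4 also isolates an exceptional multiplier analogous
to $\mu^\dagger$.

Steps 1 and 3 replace these tools by a counting argument and an induction on
dimension. Perturbing away ties is familiar from linear programming
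\citep{Charnes}. \citet{MN} use generic objectives, with Baire category and weak
compactness, to prove Lyapunov's convexity theorem. The descent through zero
sets in Step 3 is in the spirit of the lexicographic arguments of \citet{Olech}.

\section{Discussion and conclusion}

One termwise inequality decides which hypotheses an OMT procedure rejects, and
one minimization over $K$ multipliers decides how many. Because the inequality
is pointwise, Theorem \ref{thm:main}(a) extends to discrete data if tied LRs are
ranked at random. For the same reason, the bound $G(\mu)$ also holds for
randomized and non-symmetric policies with strong control, when power is averaged
over configurations of the given size. So $T_{r^*}$ is optimal in that larger
class as well.

When ties have positive probability, the proof resolves them by passing to a
subsequence, and it gives no algorithm for doing so. We have not revisited the
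maximin results of RHPA.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Theorem \ref{thm:main}(a)}

Fix $x$ and $S$. Suppose that $j\in S$, $i\notin S$ and
$\Lambda_i\ge\Lambda_j$, and let $\tau$ transpose $i$ and $j$. Consider
$H\supseteq S$. If $i\in H$, then $\tau H=H$. Otherwise $\tau H$ contains $i$
but not $j$, and Assumptions \ref{ass:ai} and \ref{ass:exch} give
$\mL_{\tau H}(x)\ge\mL_{\tau H}(\tau x)=\mL_H(x)$. Summing over the sets
$H\supseteq S$ of size $L$ yields
\begin{equation}\label{mono}
w_L(\tau S)\ge w_L(S).
\end{equation}
Apply this to $S$ and to $\{j\}$. By \eqref{pe}, trading $j$ for $i$ does not
lower $p$ or raise any $e_L$. Trading the elements of $S\setminus T_{|S|}$ for
those of $T_{|S|}\setminus S$ therefore gives
\[
p(T_{|S|})\ge p(S),\qquad e_L(T_{|S|})\le e_L(S).
\]
Put $S=D(x)$ and integrate, using \eqref{rep}. \done

\subsection*{Proof of Proposition \ref{prop:exist}}

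Let $V$ be the linear span of the functions $p_k$ and $e_{L,k}$, and let
$d=\dim V$.

\medskip\noindent
\emph{Step 1: for some $t\ge1$, the function $\psi=1/(t+z)$ satisfies
$\nu(\psi=v)=0$ for all $v\in V$.}
For each $t$ that fails, choose $v_t\in V$ such that $A_t=\{1/(t+z)=v_t\}$ has
positive measure. Any $d+1$ of the $v_t$ are linearly dependent. On the
intersection of the corresponding sets $A_t$, the statistic $z$ is therefore a
root of a fixed non-zero rational function, so that intersection is null. Hence
$\sum_t\nu(A_t)\le d$ over every finite set of failing $t$, and only countably
many $t$ fail.

\medskip\noindent
\emph{Step 2: minimize the perturbed dual.}
For $n\ge1$ let
\[
G_n(\mu)=\alpha\sum_L\mu_L+\int\max_k\,(\ell_k^\mu+k\psi/n)\,d\nu .
\]
This function is continuous, and taking $k=0$ shows that
$G_n(\mu)\ge\alpha\sum_L\mu_L$. So it has a minimizer $\mu^n$ on $\{\mu\ge0\}$,
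and $\alpha\sum_L\mu_L^n\le G_n(0)\le G_1(0)$. Let $r_n(x)$ be the smallest
maximizing $k$ at $\mu^n$. It is a count.

A tie between two values of $k$ equates $\psi$ with an element of $V$. By Step 1
the maximizer is almost surely unique, and where it is unique it does not change
for $\mu$ near $\mu^n$. The difference quotients of the integrand in $\mu_L$ are
bounded by $2^K$, so bounded convergence gives
\[
\frac{\partial G_n}{\partial\mu_L}(\mu^n)
=\alpha-\int e_{L,r_n}\,d\nu=\alpha-\Err_L(T_{r_n}).
\]
At a minimizer this derivative is non-negative, and it is zero if $\mu_L^n>0$.
Thus $(\mu^n,r_n)$ satisfies \eqref{cs}.

\medskip\noindent
\emph{Step 3: remove the perturbation.}
Any sequence $v_n$ in a finite-dimensional space of real functions has a
subsequence along which, at every $x$, the sign of $v_n(x)$ is eventually
constant. We show this by induction on the dimension. If infinitely many $v_n$
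are the zero function, take those. Otherwise pass to a subsequence with
$v_n/\|v_n\|\to v\ne0$, for some norm on the space. The convergence is also
pointwise, which settles the signs where $v(x)\ne0$. Restriction to $\{v=0\}$
lowers the dimension, so a further subsequence settles the rest.

The count $r_n$ is determined by the signs of the finitely many differences
\[
\ell_k^{\mu^n}-\ell_l^{\mu^n}+(k-l)\psi/n\ \in\ V+\mathbb R\psi .
\]
So along a subsequence $\mu^n\to\mu^*$, and at every $x$ the value $r_n(x)$ is
eventually equal to some $r^*(x)$. Like each $r_n$, the limit $r^*$ is a count
and a measurable function of $z$, the $p_k$ and the $e_{L,k}$. Since
$\psi/n\to0$, it maximizes $\ell_k^{\mu^*}$ at every $x$. By bounded
convergence, $\Err_L(T_{r_n})\to\Err_L(T_{r^*})$. Finally, $\mu_L^*>0$ implies
$\mu_L^n>0$ for large $n$, so \eqref{cs} passes to the limit. \done

\subsection*{Proof of Theorem \ref{thm:main}(b) and (c)}

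Part (b) follows from Propositions \ref{prop:weak} and \ref{prop:exist} with
$z=\|x\|$. For (c), take $z=\max_i\Lambda_i$. Sufficiency, in its factorization
form, says that each $f_H$ is almost surely a function of $\vec\Lambda$. The
same is true of the ranking, and hence of $r^*$. Since $r^*$ and $\nu$ are
invariant, $r^*$ is almost surely a function $\kappa$ of the sorted LRs. Reject
the $\kappa$ largest LRs when the LRs are distinct, and nothing otherwise. This
symmetric policy equals $T_{r^*}$ almost surely and has both stated properties
at every $x$. \done

\subsection*{Proof of Proposition \ref{prop:step}}

Write $r=r^{\mu^*}\le r^*$. Each $e_{L,k}$ is non-decreasing in $k$. For FWER
this is because the sets $T_k$ are nested. For FDR, $e_{L,k}$ is the running
mean of the non-negative numbers $w_L(\emptyset)-w_L(\{i\})$, which are
non-decreasing along the ranking by \eqref{mono}. Thus $T_r$ is feasible. If
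$p_r=p_{r^*}$ almost surely, then $\ell_r^{\mu^*}=\ell_{r^*}^{\mu^*}$ gives
$\sum_L\mu_L^*\Err_L(T_r)=\alpha\sum_L\mu_L^*$, and \eqref{cs} follows.

Otherwise there are fixed sets $S\subsetneq S'$ such that, with positive
probability,
\begin{equation}\label{tie}
0\ne p(S')-p(S)=\sum_L\mu_L^*\{e_L(S')-e_L(S)\}.
\end{equation}
By Assumption \ref{ass:nr}, each $f_H$ has the same coefficient on both sides of
the equality. The right side does not involve $f_{[K]}$, so $\Pi=\Pi_M$ with
$M<K$, and
\begin{equation}\label{coef}
|H\cap(S'\setminus S)|/M=\mu_M^*\{\phi(H,S')-\phi(H,S)\}
\qquad\text{whenever }|H|=M .
\end{equation}
Suppose that some $j$ lies outside $S'\setminus S$. Choose $i\in S'\setminus S$
and a set $H$ of size $M$ containing $j$ but not $i$. Replacing $j$ by $i$ in
$H$ raises the left side of \eqref{coef}. But it neither raises $\phi(H,S')$ nor
lowers $\phi(H,S)$, a contradiction. So $S=\emptyset$ and $S'=[K]$. The
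coefficients in \eqref{tie} now read $\mu_L^*\,\phi([L],[K])=\II\{L=M\}$ for
$0\le L<K$, that is, $\mu^*=\mu^\dagger$. \done

\end{document}
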